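# Exact bootstrap draws for a sparse precision matrix in dimension-free expected time

Claude

*Autonomous unpublished manuscript*

## Public summary

- For a sparse precision matrix, the studentized bootstrap maximum can be drawn exactly without generating the Gaussian field behind it.
- In the real-number model of computation, the expected cost is bounded by a polynomial in the maximum degree, whatever the dimension.
- For large test sets, the number of neighborhoods inspected is optimal in the worst case.

**Abstract:** Simultaneous inference for a precision matrix is calibrated by simulating the maximum of a Gaussian field indexed by the test set $G$. We ask how much of this field must be generated. Suppose that the plugged-in matrix is positive semidefinite, has a positive diagonal and at most $K$ nonzero off-diagonal entries per row, and is stored with random access. In the real-number model, we draw the studentized maximum exactly, with no preprocessing, at an expected cost bounded by a polynomial in $K$ alone. When $|G|\ge (K+1)^{12}$, the sampler inspects $O(K^2)$ neighborhoods on average, which is optimal in the worst case over $G$. When the eigenvalues have known upper and positive lower bounds and $|G|\ge CK^4\log^3K$, it inspects $O(1)$ neighborhoods. The method applies to every centered Gaussian vector with a sparse correlation matrix.

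**Keywords:** Gaussian graphical models; simultaneous inference; exact simulation; sublinear algorithms; Bernoulli factory

## 1 Introduction

Simultaneous confidence intervals for a Gaussian graphical model need a critical value for the largest standardized error. Gao, Dong and Wu [1] obtain it by simulating a Gaussian vector with one coordinate for each entry in a test set $G$. The whole graph has about $p^2/2$ entries, and they leave this case open because of the cost of factoring the covariance matrix.

That factorization is easy to avoid, either by a matrix-normal representation or by a multiplier bootstrap such as that of Chang et al. [2]. Both methods still produce $|G|$ numbers in every replication and keep only one. This suggests a sharper question: can the maximum be drawn exactly at a cost that does not grow with $|G|$?

For independent coordinates, inversion does this [3]. For dependent coordinates, simulation methods such as Refs. [4, 5] produce the whole field. Importance sampling [6, 7] conditions on one exceedance, but it estimates tail probabilities and does not draw the maximum. Extreme-value and Poisson approximations [8, 9] use only local information, but they are not exact. The closest work in spirit is the local perfect sampler of Anand and Jerrum [10], which draws a finite window of a spin system under a spatial mixing condition. A maximum, however, depends on every coordinate. We are not aware of an earlier exact sampler for it whose cost is sublinear for general sparse covariances.

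In this study, we construct such a sampler. We expand the hazard rate of the smallest p-value in a signed series of local probabilities, in the manner of the Kirkwood–Salsburg equations for polymer systems [11]. Log-concavity keeps the hazard away from zero, even for singular covariances. This allows a Bernoulli factory [12, 13] to turn the series into an exact acceptance decision for Poisson thinning [14].

Section 2 describes the procedure, Section 3 states the results, and Section 4 gives examples. The proofs are in the Appendix.

**Notation.** We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail, and $\mathrm{Id}$ for an identity matrix. The constants $c,C>0$ may change from line to line. They and the constants in $O(\cdot)$ are absolute, except that they may depend on an eigenvalue bound when one is assumed.

## 2 Exact bootstrap procedures

### 2.1 Model setting

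Fix a positive semidefinite $p\times p$ matrix $\widehat\Theta$ with a positive diagonal, and a nonempty set $G\subseteq\{(i,j):i\le j\}$. Let $\hat Z$ be centered Gaussian with
$$\operatorname{Cov}(\hat Z_{ij},\hat Z_{uv})=\widehat\Theta_{iu}\widehat\Theta_{jv}+\widehat\Theta_{iv}\widehat\Theta_{ju},\qquad \hat\sigma_{ij}^2=\operatorname{Var}\hat Z_{ij}.$$
The target is
$$\bar W_G=\max_{(i,j)\in G}\omega(\hat Z_{ij}/\hat\sigma_{ij}).$$
Here either $\omega(x)=x$ and $d=1$, as in Ref. [1], or $\omega(x)=|x|$ and $d=2$. All results hold for both choices.

We treat a more general problem. Let $V=\{1,\dots,N\}$, let $X$ be centered Gaussian with unit variances and correlation matrix $R$, and put $W=\max_k\omega(X_k)$. Each site $k$ has a neighborhood $\Gamma(k)\ni k$ such that
$$|\Gamma(k)|\le\Delta,\qquad l\in\Gamma(k)\iff k\in\Gamma(l),\qquad R_{kl}=0\ \text{ for } l\notin\Gamma(k).\tag{1}$$
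Write $\Gamma(I)=\bigcup_{k\in I}\Gamma(k)$ and $\Gamma^2(I)=\Gamma(\Gamma(I))$. A set is *separated* if no two distinct members are neighbors.

For the bootstrap, take $V=G$ and let $\mathcal N_i=\{u:\widehat\Theta_{iu}\ne0\}$. The neighbors of $(i,j)$ are the members of $G$ of the form $\{u,v\}$ with $u\in\mathcal N_i$ and $v\in\mathcal N_j$.

We use the usual real-number model of exact simulation [3]. Arithmetic, comparisons, rounding, elementary functions, $\bar\Phi$, $\bar\Phi^{-1}$ and uniform random numbers have unit cost. So do reading a matrix entry, reading an element of a neighbor list, retrieving the $k$th member of $G$, and testing membership in $G$. The numbers $N$ and $\Delta$ are given.

A *probe* at $k$ reveals the rows of $R$ and the neighbor lists indexed by $\Gamma(k)$. For the bootstrap, a probe at $(i,j)$ reveals the rows of $\widehat\Theta$ indexed by $\mathcal N_i\cup\mathcal N_j$. In either case, the probes at the sites of $I$ determine $\Gamma^2(I)$ and the law of $X_{\Gamma(I)}$.

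### 2.2 The hazard rate

The p-values $U_k=d\,\bar\Phi(\omega(X_k))$ are uniform on $(0,1)$, and $W=q(\min_kU_k)$ with $q(s)=\bar\Phi^{-1}(s/d)$. At a given level $s$, put
$$A_l=\{U_l\le s\},\qquad B_D=\bigcap_{l\in D}A_l^c,\qquad S(s)=P(B_V).$$

Let $I$ be separated, with each member labeled *pinned* (meaning $U_l=s$) or *planted* (meaning $U_l\le s$). Draw independent standard normal values $x_l$ under these conditions, using a fair sign for a pinned site when $d=2$. With $X$ independent of these values, let $P_I$ be the law of
$$X+\sum_{l\in I}R_{\cdot l}(x_l-X_l).\tag{2}$$
Since $R_{II}=\mathrm{Id}$, this is the conditional law of $X$ given the conditions.

Let $E_k$ be the event that $k$ has the smallest p-value in $\Gamma(k)$, with ties broken by index. Decomposing according to the position of the global minimum shows that $S$ is absolutely continuous. Where $S>0$, it also gives
$$-S'(s)=Na(s)S(s)\ \text{ a.e.},\qquad a(s)=\frac1N\sum_k\frac{P_{\{k\}}(E_k\cap B_{V\setminus\Gamma(k)})}{S(s)},\tag{3}$$
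with $k$ pinned.

We estimate $a(s)$ by two random variables. To generate $J_s$, choose $k$ uniformly, pin it, draw $X_{\Gamma(k)}$ from $P_{\{k\}}$, and return $1_{E_k}$.

The second variable follows a path of states $(I,E,T)$, where $E$ is an event and $T\subseteq V$. The path starts at $(\{k\},E_k,\Gamma(k))$ with $k$ pinned. To *plant* $l$ is to add it to $I$ with that label and move to
$$\bigl(I\cup\{l\},\ E\cap B_{\Gamma(l)\setminus(T\cup\{l\})},\ T\cup\Gamma(l)\bigr).$$
The rules are as follows.

- **(a)** If $\Gamma^2(I)\not\subseteq T$, let $l=\min(\Gamma^2(I)\setminus T)$. Either *pass* by adding $l$ to $T$, or plant $l$ with sign $-1$.
- **(b)** If $I\neq\emptyset$ and $\Gamma^2(I)\subseteq T$, record the factor $P_I(E)$. Reset $I$ to $\emptyset$ and $E$ to the sure event.
- **(c)** If $I=\emptyset$ and $T\ne\emptyset$, let $l=\min T$. Either *pass* by deleting $l$ from $T$, or plant $l$ with sign $+1$.
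- **(d)** If $I=T=\emptyset$, stop.

Applications of (a) and (c) are called *moves*. Put
$$\varepsilon(s)=22\Delta^2s,\qquad n_m=\binom{2\Delta^2(m+1)}{m}.$$

To generate $Y_s$, choose $k$ uniformly, choose $m\ge1$ with probability $2^{-m}$, and choose a uniform $m$-subset of $\{1,\dots,2\Delta^2(m+1)\}$. Follow the path that plants at exactly those moves. If it stops before making $m$ plants, set $Y_s=0$. Otherwise, for each recorded factor $P_I(E)$, draw an independent copy of $1_E$ under $P_I$. Then set
$$Y_s=\frac{2^mn_ms^m}{\varepsilon(s)}\times(\text{product of the signs})\times(\text{product of the indicators}).\tag{4}$$

### 2.3 The sampling method

We use the following case of a theorem of Huber [13]. Given $\delta\in(0,1)$ and independent Bernoulli($\theta$) inputs with unknown $\theta\le(1-\delta)/2$, his algorithm returns a Bernoulli($2\theta$) variable. It uses at most $19/\delta$ inputs on average, with constant work per input. Subtraction by doubling, used in Step 2, follows Nacu and Peres [12].

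The sampler has parameters $\gamma\le1/2$ and $s_0$, chosen in Appendix A.1 so that
$$\varepsilon(s_0)\le\gamma/4,\qquad a(s)\ge\gamma\ \text{ for almost every } s\le s_0.\tag{5}$$

**Step 1.** Generate the points of a Poisson process of rate $2N$ on $(0,s_0]$, one at a time and in increasing order.

**Step 2.** At a point $s$, put $\eta=2\varepsilon(s)/\gamma$.

- With probability $1-\eta$, draw $J_s$ and accept with probability $J_s/2$.
- With probability $\eta$, run Huber's algorithm with $\delta=\gamma/8$ and accept if it returns $0$. Each input is drawn with success probability $\frac12-\frac14(J_s+\gamma Y_s/2)$, using fresh copies of $J_s$ and $Y_s$.

At the first accepted point, return $q(s)$.

**Step 3.** If no point is accepted, draw $W$ conditionally on $\min_kU_k>s_0$ by the method of Lemma A.4. This step reads the whole input, but it is rarely reached.

## 3 Theoretical results

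The first theorem concerns general Gaussian vectors and allows singular $R$.

**Theorem 3.1.** Under (1), $W$ can be drawn exactly with the following expected costs.

(i) If $N\ge\Delta^6$, the cost is $O(\Delta)$ probes and $O(\Delta^4)$ operations.

(ii) Suppose that the eigenvalues of $R$ lie in $[1/L,L]$ for a known $L$. If $N\ge C\Delta^2\log^3(2\Delta)$ for a suitable $C=C(L)$, the cost is $O(1)$ probes and $O(\Delta^3)$ operations.

In particular, the expected cost is bounded by a polynomial in $\Delta$, uniformly over all $N$ and $R$.

For the bootstrap we use the following assumptions on the plugged-in matrix.

**Assumption 3.1.** $\widehat\Theta$ is positive semidefinite with a positive diagonal. Each row has at most $K$ nonzero off-diagonal entries, for a known $K\ge2$.

**Assumption 3.2.** The eigenvalues of $\widehat\Theta$ lie in $[1/M,M]$ for a known $M$.

**Theorem 3.2.** Under Assumption 3.1, $\bar W_G$ can be drawn exactly at an expected cost bounded by a polynomial in $K$, uniformly over $p$, $G$ and $\widehat\Theta$. More precisely:

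(i) If $|G|\ge(K+1)^{12}$, the expected cost is $O(K^2)$ probes and $O(K^5)$ operations.

(ii) If Assumption 3.2 also holds and $|G|\ge CK^4\log^3K$ for a suitable $C=C(M)$, the expected cost is $O(1)$ probes and $O(K^3+K^8\log K/|G|)$ operations.

Because the draws are exact, every coverage result for this bootstrap carries over unchanged. The next theorem shows that the probe bound in (i) is optimal, even for approximate sampling.

**Theorem 3.3.** For every $K\ge2$, there are arbitrarily large test sets $G$ with the following property. Suppose that an algorithm draws $\bar W_G$ to within total variation distance $1/20$ for every $\widehat\Theta$ satisfying Assumption 3.1. Then, on some such input, it makes at least $(K+1)^2/10$ probes on average. This remains true if it may also read individual rows, each counted as one probe.

Part (ii) of Theorem 3.2 covers the whole graph throughout the sparsity range of Ref. [1].

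**Corollary 3.1.** Suppose that Assumptions 3.1 and 3.2 hold with fixed $M$, that the sample size $n$ satisfies $p>n$, and that $K=o(\sqrt n/\log p)$. Then one exact draw for the whole graph takes $O(K^3+K^8\log K/p^2)=o(p^2)$ expected operations.

Thresholded estimators meet these assumptions. Suppose that the true matrix satisfies them and that a symmetric estimator has entrywise error at most $\delta$. Deleting its entries of size at most $\delta$ leaves degree at most $K$ and operator norm error at most $2(K+1)\delta$. In the range of Corollary 3.1, one can achieve $\delta=O(\sqrt{\log p/n})$ with probability tending to one [15, Theorem 3]. The assumptions then hold with $2M$ in place of $M$.

## 4 Examples

### 4.1 A banded precision matrix

The tridiagonal matrix in the simulations of Ref. [1] has diagonal entries $1$ and adjacent entries $0.45$. It has $K=2$ and eigenvalues in $[0.1,1.9]$. With this matrix plugged in, the maximum over all $p(p-1)/2$ edges can be drawn in expected time bounded independently of $p$.

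### 4.2 A scan statistic

Let $X_k=w^{-1/2}(g_k+\dots+g_{k+w-1})$, where the $g_k$ are independent standard normal variables. Here $\Delta=2w-1$. The scan statistic $\max_{k\le N}X_k$ can be drawn exactly in $O(w^4)$ expected operations for every $N\ge(2w-1)^6$.

These are complexity statements. The constants are large, and we have not run numerical experiments.

## 5 Conclusions

For a sparse plugged-in matrix, the expected cost of an exact studentized bootstrap draw need not grow with the number of tested entries. This answers the computational question of Ref. [1] as far as calibration is concerned. The cost of computing the estimator itself is unaffected. Two questions remain: the optimal number of arithmetic operations, and whether the whole graph needs fewer than order $K^2$ probes when no eigenvalue condition is imposed.

## Appendix

We first state four lemmas, then prove the theorems, and finally prove the lemmas.

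**Lemma A.1.** If $\varepsilon(s)\le1$, then $S(s)\ge e^{-2Ns}$, $|Y_s|\le1$, and
$$a(s)=\mathbb EJ_s+\varepsilon(s)\,\mathbb EY_s.$$
A path with $m$ plants has at most $2\Delta^2(m+1)$ moves.

**Lemma A.2.** (i) We have $S(s)\le e^{-Ns/\Delta}$. For almost every $s$ with $\varepsilon(s)\le1$,
$$a(s)\ge\frac1{2\Delta\log(4\Delta)}.$$
(ii) If the eigenvalues of $R$ lie in $[1/L,L]$ and $c_0=c_0(L)$ is small enough, then $a(s)\ge1/2$ for $s\le c_0/\Delta^2$.

**Lemma A.3.** Under (5), for almost every $s\le s_0$, Step 2 accepts with probability $a(s)/2$. Apart from at most one copy of $J_s$, it uses at most $C\Delta^2s/\gamma^2$ pairs $(J_s,Y_s)$ on average.

**Lemma A.4.** Suppose that $\varepsilon(s_0)\le1$. Step 3 can be carried out exactly, so that $S(s_0)$ times its expected cost is at most $CN^CQ$. In general, one can take
$$Q\le e^{-Ns_0/\Delta}.$$
If the eigenvalues of $R$ lie in $[1/L,L]$, $s_0=c_0/\Delta^2$ with $c_0(L)$ small enough, and $N\ge C\log^2(2\Delta)$, one can take
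$$Q\le\exp\Bigl(-\frac{cN}{\Delta^2\log^2(2\Delta)}\Bigr).$$

### Appendix A.1 The proof of Theorem 3.1

In case (i), take
$$\gamma=\frac1{2\Delta\log(4\Delta)},\qquad s_0=\frac{\gamma}{88\Delta^2},\qquad \mu=\Delta.$$
In case (ii), take $\gamma=1/2$, $s_0=c_0/\Delta^2$ and $\mu=2$, with $c_0\le1/176$ small enough for Lemmas A.2 and A.4. In both cases, Lemma A.2 and (3) give (5), together with $S(s)\le e^{-Ns/\mu}$ on $(0,s_0]$.

*Exactness.* By Lemma A.3, the accepted points form a Poisson process of intensity $Na(s)$. By (3), the probability that none lies in $(0,s]$ is $S(s)$. The first accepted point therefore has the law of $\min_kU_k$ on $(0,s_0]$. Step 3 is reached with probability $S(s_0)$ and supplies the remaining conditional law.

*Local costs.* Suppose that $X_{\Gamma(I)}$ can be drawn from $P_I$ in $O(|I|^3\tau)$ operations. Pivoted Cholesky factorization and (2) give $\tau=\Delta^3$. Then $J_s$ costs one probe and $O(\tau)$ operations.

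Given $m$, the variable $Y_s$ needs at most $m+1$ probes. Store $T$ and $\Gamma^2(I)\setminus T$ in balanced search trees. By Lemma A.1, the path requires $O((m+1)\Delta^2)$ updates. Since $m$ is geometric, $Y_s$ costs $O(1)$ probes and $O(\tau+\Delta^2\log(2\Delta))$ operations on average.

*Total cost.* A proposal at $s$ is examined only if no earlier point was accepted. The examined proposals thus have intensity $2NS(s)$, and
$$\int_0^{s_0}2NS(s)\,ds\le2\mu,\qquad \int_0^{s_0}2NsS(s)\,ds\le\frac{2\mu^2}N.$$
Put $\beta=\Delta^2\mu^2/(\gamma^2N)$. By Lemma A.3, Steps 1 and 2 use $O(\mu+\beta)$ probes and
$$O\bigl(\mu\tau+\beta(\tau+\Delta^2\log(2\Delta))\bigr)\tag{A.1}$$
operations on average.

In case (i), $\beta\le4\log^2(4\Delta)$ and $Q\le\exp(-cN^{1/6})$. In case (ii), $\beta=16\Delta^2/N$, and the assumed lower bound on $N$ makes $N^CQ$ bounded. Step 3 therefore contributes $O(1)$ in both cases, and (i) and (ii) follow.

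Finally, if $N<\Delta^6$, direct simulation costs $O(N^3)=O(\Delta^{18})$. ∎

### Appendix A.2 The proofs of Theorem 3.2 and Corollary 3.1

The covariance formula in Section 2.1 gives (1) with $\Delta=(K+1)^2$.

The pairs in $\Gamma(I)$ involve at most $2|I|(K+1)$ nodes. Factor the corresponding principal submatrix of $\widehat\Theta$ as $FF^{\rm T}$. Let $H$ be symmetric, with independent centered Gaussian entries of variance $1$ above the diagonal and $2$ on it. Then $FHF^{\rm T}$ has the covariance of $\hat Z$ on these nodes. Hence (A.1) holds with $\tau=K^3$. This gives (i), and smaller test sets are simulated directly.

For (ii), write $\sum_Gb_{ij}\hat Z_{ij}=\operatorname{tr}(A\hat Z)$ with $A$ symmetric. Its variance is $2\operatorname{tr}(A\widehat\Theta A\widehat\Theta)$, and
$$\|b\|_2^2\le2\|A\|_F^2\le2\|b\|_2^2.$$
The eigenvalues and diagonal entries of the covariance matrix therefore lie in $[M^{-2},2M^2]$. After standardization we may take $L=2M^4$, and (A.1) gives (ii).

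In the corollary, $|G|\asymp p^2$ and $K=o(\sqrt p/\log p)$. Hence $K^4\log^3K=o(|G|)$, so (ii) applies. Both terms of its bound are $o(p^2)$. ∎

### Appendix A.3 The proof of Theorem 3.3

Put $r=K+1$ and let $b$ be a multiple of $r^2$. Divide $p=2br$ nodes into $b$ groups, each made of two halves of size $r$. Let $G$ consist of the pairs that join the two halves of a group.

Let $\Theta^0$ be block diagonal, with an all-ones block on each half. The $r^2$ tested coordinates in a group then coincide, and different groups are independent. Thus $\bar W_G$ is a maximum of $b$ independent copies of $\omega(g)$, where $g$ is standard normal.

Form $\Theta^1$ by choosing $b/r^2$ groups uniformly and replacing their blocks by identity matrices. The number of independent copies becomes $b(2-r^{-2})\ge7b/4$.

Let $t$ be the median of $\bar W_G$ under $\Theta^0$. Under every $\Theta^1$,
$$P(\bar W_G\le t)\le2^{-7/4}<0.3.$$
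The probabilities that the algorithm returns a value at most $t$ on the two inputs must therefore differ by at least $1/10$.

Run the algorithm on both inputs with the same random numbers. The runs agree unless the run on $\Theta^0$ touches a modified group. That run is independent of the modified set, and each probe touches one group. The runs thus disagree with probability at most $r^{-2}$ times the expected number of probes on $\Theta^0$. This expectation is at least $r^2/10$. ∎

### Appendix A.4 The proof of Lemma A.1

Assume first that $S(s)>0$. Along every path, $I$ is separated, $\Gamma(I)\subseteq T$, and $E$ depends only on $X_{\Gamma(I)}$. Define the value of a state by
$$v(I,E,T)=P_I(E\cap B_{V\setminus T})/S(s).$$
By (3), $a(s)$ is the average value of the $N$ initial states. We check how each rule transforms the value.

In rule (a), $l\notin\Gamma(I)$. Hence $P_I(A_l)=s$ and $P_I(\,\cdot\mid A_l)=P_{I\cup\{l\}}$. The identity
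$$1_{B_{V\setminus T}}=(1-1_{A_l})\,1_{B_{V\setminus(T\cup\{l\})}}$$
gives $v=v(\text{pass})-s\,v(\text{plant})$.

In rule (b), $X_{V\setminus T}$ is uncorrelated with $X_{\Gamma(I)}$, and (2) changes only coordinates in $\Gamma(I)$. Under $P_I$, the two vectors are therefore independent, and the first keeps its original law. So $v$ equals $P_I(E)$ times the value of the next state.

In rule (c), the identity
$$1_{B_{V\setminus T}}=1_{B_{(V\setminus T)\cup\{l\}}}+1_{A_l}1_{B_{V\setminus T}}$$
gives $v=v(\text{pass})+s\,v(\text{plant})$.

In rule (d), $v=1$.

To count moves, consider the nonnegative quantity
$$\Psi=|T|+2|\Gamma^2(I)\setminus T|.$$
Initially $\Psi\le2\Delta^2$. A pass lowers it by one, and rule (b) leaves it unchanged. Planting $l$ affects only the contributions of sites in $\Gamma^2(l)$, and does not raise that of $l$. It thus raises $\Psi$ by at most $2\Delta^2-2$.

It follows that a complete or partial path with $m$ plants has at most $2\Delta^2(m+1)$ moves. A path from a given initial state is determined by the positions of its plants. Hence there are at most $n_m$ complete paths with $m$ plants, and at most $n_m$ partial paths ending at their $m$th plant. For $m\ge1$,
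$$n_m\le\bigl(2e\Delta^2(m+1)/m\bigr)^m\le(11\Delta^2)^m.\tag{A.2}$$
With (4), this gives $|Y_s|\le\varepsilon(s)^{m-1}\le1$.

Now expand each initial value along every path, until the path stops or makes its $m$th plant. Every state has value at most $1/S(s)$, and every recorded factor lies in $[0,1]$. By (A.2), the unfinished paths contribute at most $(\varepsilon(s)/2)^m/S(s)$ in absolute value, which tends to zero. We obtain the absolutely convergent series
$$a(s)=\frac1N\sum_k\ \sum_{\text{complete paths from }k}s^{\#\text{plants}}\prod(\text{signs})\prod(\text{recorded factors}).$$

The paths without plants contribute $\mathbb EJ_s$. Given $k$, each complete path with $m\ge1$ plants is selected in (4) with probability $2^{-m}/n_m$. The remaining paths therefore contribute $\varepsilon(s)\mathbb EY_s$.

In particular, $a(s)\le2$ wherever $S(s)>0$ and $\varepsilon(s)\le1$. By (3), $S(s)\ge e^{-2Ns}$ there. Since $S$ is continuous and $S(0)=1$, it cannot vanish while $\varepsilon(s)\le1$. This removes the initial assumption. ∎

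### Appendix A.5 The proof of Lemma A.2

(i) Greedy selection gives a separated set of size at least $N/\Delta$. Its p-values are independent, so $S(s)\le e^{-Ns/\Delta}$.

The set $\{(x,t):\max_k\omega(x_k)\le t\}$ is convex. Since marginals of log-concave functions are log-concave [16], the function $\Lambda(t)=-\log P(W\le t)$ is convex. Put
$$t=q(s),\qquad t'=t+\log(4\Delta)\,\bar\Phi(t)/\varphi(t).$$
The ratio $\varphi/\bar\Phi$ is increasing, so $d\,\bar\Phi(t')\le s/(4\Delta)$. The upper bound on $S$ just proved and the lower bound in Lemma A.1 give
$$\Lambda(t)-\Lambda(t')\ge\frac{Ns}\Delta-\frac{2Ns}{4\Delta}=\frac{Ns}{2\Delta}.$$
By (3) and convexity, for almost every $s$,
$$Na(s)\,d\,\varphi(t)=-\Lambda'(t)\ge\frac{\Lambda(t)-\Lambda(t')}{t'-t}\ge\frac{N\,d\,\varphi(t)}{2\Delta\log(4\Delta)}.$$

(ii) Each row of $R$ has squared norm at most $L^2$, so at most $25L^2$ of its entries exceed $1/5$ in absolute value. Also $|R_{kl}|\le1-1/L$ for $l\ne k$.

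Pin $k$, and put $t=q(s)$ and $\rho=|R_{kl}|$. Then
$$P_{\{k\}}(|X_l|\ge t)\le\exp\Bigl(-\frac{t^2(1-\rho)}{2(1+\rho)}\Bigr).$$
A union bound over the neighbors gives
$$1-\mathbb EJ_s\le\Delta e^{-t^2/3}+25L^2e^{-t^2/(4L)}.$$
For small $s$, we have $s\ge\bar\Phi(t)\ge e^{-2t^2/3}$. The first term is then at most $\Delta\sqrt s\le\sqrt{c_0}$. The second tends to zero with $c_0$, uniformly in $\Delta$. By Lemma A.1, $a(s)\ge\mathbb EJ_s-22c_0$, which is at least $1/2$ when $c_0$ is small. ∎

### Appendix A.6 The proof of Lemma A.3

By (5), $\eta\le1/2$. Since $|Y_s|\le1$, the input probabilities in Step 2 lie in $[0,1]$.

Put $b=\mathbb EJ_s+(\gamma/2)\mathbb EY_s$. Lemma A.1 and (5) give $\mathbb EJ_s\ge3\gamma/4$, so $b\ge\gamma/4$. The inputs are independent Bernoulli($\theta$) variables with
$$2\theta=1-b/2\le1-\gamma/8.$$
Huber's algorithm therefore applies, and it returns $0$ with probability $b/2$. The total acceptance probability is
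$$\frac{(1-\eta)\mathbb EJ_s+\eta b}2=\frac{\mathbb EJ_s+\varepsilon(s)\mathbb EY_s}2=\frac{a(s)}2.$$

The expected number of pairs is at most $152\eta/\gamma=O(\Delta^2s/\gamma^2)$. Whether a pair is requested is decided before it is generated. The expected cost of the pairs is thus their expected number times the mean cost of one. ∎

### Appendix A.7 The proof of Lemma A.4

Plain rejection is not enough here. It needs $1/S(s_0)$ trials on average, which cancels the small probability of reaching Step 3. We use a tilted proposal instead, a device also used for truncated normal laws by Botev [17]. All events below are at level $s_0$, and $t=q(s_0)$.

Suppose that $D\subseteq V$ and $u\in(0,1]$ are such that $H=R_{DD}-u\,\mathrm{Id}$ is positive semidefinite. Then $X_D$ has the law of $\zeta+\sqrt u\,g$, where $\zeta\sim N(0,H)$ and $g$ is an independent standard normal vector. Define
$$\pi(y)=P\bigl(\omega(y+\sqrt u\,g_1)<t\bigr),\qquad \kappa=(\log\pi)'(0),\qquad Q=\pi(0)^{|D|}e^{\kappa^2\mathbf 1^{\rm T}H\mathbf 1/2}.$$
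Since $\pi$ is log-concave, $\pi(y)\le\pi(0)e^{\kappa y}$. One trial proceeds as follows.

1. Draw $\zeta\sim N(\kappa H\mathbf 1,H)$ and retain it with probability $\prod_{l\in D}\pi(\zeta_l)/(\pi(0)e^{\kappa\zeta_l})$.
2. Draw the $X_l$, $l\in D$, independently from $N(\zeta_l,u)$ conditioned on $\omega(X_l)<t$.
3. Draw the other coordinates from their conditional law given $X_D$, and accept if $B_V$ holds.

The proposal has density $\exp(\kappa\mathbf 1^{\rm T}\zeta-\kappa^2\mathbf 1^{\rm T}H\mathbf 1/2)$ relative to $N(0,H)$. Hence the first stage succeeds with probability $P(B_D)/Q$ and yields the law of $\zeta$ given $B_D$. The whole trial succeeds with probability $S(s_0)/Q$ and yields the law of $X$ given $B_V$.

In particular, $S(s_0)\le Q$, and $S(s_0)$ times the expected number of trials equals $Q$. The setup and each trial take time polynomial in $N$. It remains to choose $D$ and $u$ in polynomial time.

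In general, take a greedy separated set and $u=1$. Then $H=0$ and $Q=(1-s_0)^{|D|}\le e^{-Ns_0/\Delta}$.

Under the eigenvalue bound, we use the restricted invertibility theorem of Spielman and Srivastava [18]. For an $N\times N$ correlation matrix $R$ and $\delta\in(0,1)$, it finds in polynomial time a set $D$ such that
$$|D|\ge\lfloor\delta^2N/\lambda_{\max}(R)\rfloor,\qquad \lambda_{\min}(R_{DD})\ge(1-\delta)^2.$$

For small $c_0$, we have $t\ge2$. Take $\delta=t^{-2}$ and $u=(1-\delta)^2$, so that $t\le t/\sqrt u\le t+2/t$. Mills' ratio bounds give, with absolute constants,
$$1-\pi(0)\ge cs_0,\qquad|\kappa|\le Cts_0.$$
Since $\mathbf 1^{\rm T}H\mathbf 1\le L|D|$,
$$\log Q\le-|D|s_0\,(c-CLt^2s_0).$$

Now $t^2\le2\log(1/s_0)$, so the bracket is at least $c/2$ when $c_0(L)$ is small. With $c_0$ fixed, $t^2\le C\log(2\Delta)$, and hence $|D|\ge cN/\log^2(2\Delta)$. Substituting $s_0=c_0/\Delta^2$ gives the stated bound. ∎

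## References

[1] Gao W J, Dong R P, Wu J. Simultaneous inference for a high-dimensional precision matrix. *JUSTC*, **2022**, 52(7): 2.

[2] Chang J, Qiu Y, Yao Q, Zou T. Confidence regions for entries of a large precision matrix. *Journal of Econometrics*, **2018**, 206: 57–82.

[3] Devroye L. *Non-Uniform Random Variate Generation*. New York: Springer, 1986.

[4] Kahalé N. Efficient simulation of high dimensional Gaussian vectors. arXiv:1702.08738.

[5] Liu Z, Blanchet J H, Dieker A B, Mikosch T. On optimal exact simulation of max-stable and related random fields. arXiv:1609.06001.

[6] Naiman D Q, Priebe C E. Computing scan statistic p values using importance sampling, with applications to genetics and medical image analysis. *Journal of Computational and Graphical Statistics*, **2001**, 10: 296–328.

[7] Adler R J, Blanchet J H, Liu J. Efficient Monte Carlo for high excursions of Gaussian random fields. *The Annals of Applied Probability*, **2012**, 22: 1167–1214.

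[8] O'Brien G L. Extreme values for stationary and Markov sequences. *The Annals of Probability*, **1987**, 15: 281–291.

[9] Arratia R, Goldstein L, Gordon L. Two moments suffice for Poisson approximations: The Chen–Stein method. *The Annals of Probability*, **1989**, 17: 9–25.

[10] Anand K, Jerrum M. Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM Journal on Computing*, **2022**, 51: 1280–1295.

[11] Gruber C, Kunz H. General properties of polymer systems. *Communications in Mathematical Physics*, **1971**, 22: 133–161.

[12] Nacu Ş, Peres Y. Fast simulation of new coins from old. *The Annals of Applied Probability*, **2005**, 15: 93–115.

[13] Huber M. Nearly optimal Bernoulli factories for linear functions. *Combinatorics, Probability and Computing*, **2016**, 25: 577–591.

[14] Lewis P A W, Shedler G S. Simulation of nonhomogeneous Poisson processes by thinning. *Naval Research Logistics Quarterly*, **1979**, 26: 403–413.

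[15] Ren Z, Sun T, Zhang C H, Zhou H H. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *The Annals of Statistics*, **2015**, 43: 991–1026.

[16] Prékopa A. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, **1973**, 34: 335–343.

[17] Botev Z I. The normal law under linear restrictions: Simulation and estimation via minimax tilting. *Journal of the Royal Statistical Society, Series B*, **2017**, 79: 125–148.

[18] Spielman D A, Srivastava N. An elementary proof of the restricted invertibility theorem. *Israel Journal of Mathematics*, **2012**, 190: 83–91.
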